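# Asymptotically Sharp Bounds on Element-wise Transients in Noise-Free Identification with a Switching Regressor Nullspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a noise-free linear regression with $n$ parameters, we consider all deterministic causal laws that converge and fit the data under rank-deficient, eventually periodic excitation. For every convex transient index that does not increase under subsampling, the best worst-case bound tends, as $n\to\infty$, to the best constant in the corresponding martingale inequality. In particular, an explicit nonlinear law keeps the Euclidean norm of the element-wise peak errors within $\sqrt2$ times the initial error, and no smaller factor works in all dimensions. Every linear law in the class has a factor of order at least $\ln n$. For the regularized DREM law the factor is $(\ln n)/\pi+O(1)$. The $q$-variations of the individual estimates admit a dimension-free bound exactly when $q>2$.

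## 1. Introduction

The dynamic regressor extension and mixing (DREM) procedure [1] is valued for its transients: the magnitude of every parameter error is non-increasing. However, its estimate does not move while the extended regressor is singular.

Glushchenko and Lastochkin [2] remove this restriction by replacing the zero eigenvalues of the extended regressor. Their estimate approaches the orthogonal projection of the unknown vector onto the excited subspace. Each of its elements is monotone if the nullspace is time-invariant. For a switching nullspace, [2] treats the recovery after each switch and gives no element-wise guarantee. Other laws for deficient excitation [3, 4] also separate the excited subspace from the rest, and [4] deliberately leaves the estimate unchanged in the unexcited directions.

This raises the question of how much of the element-wise quality of DREM *any* law can retain when the nullspace switches. We answer it for noise-free data and exact rank computation.

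- We identify the best achievable bound, in the limit $n\to\infty$, for a general class of convex transient indices (Theorem 1).
- We give an explicit law that attains the limiting bound for peak errors, or for oscillations above a chosen amplitude (Theorem 2).
- We prove that a single law can control oscillations of all amplitudes, and find the critical variation exponent (Theorem 3).
- We show that the law of [2] has the optimal order of peak errors among linear laws, and that all of them lose a factor of order $\ln n$ against the nonlinear optimum (Theorem 4).

Several tools come from other fields. The closest work is that of Kesselheim, Molinaro, Patton and Singla [5]. They obtain online algorithms from the minimax theorem and from inequalities for posterior-mean martingales, including their coordinatewise maxima. The upper half of Theorem 1 follows this method; see also [6, 7]. The explicit law draws on pathwise proofs of maximal inequalities [8] and on the link between truncated variation and the play operator [9]. Theorem 3 is a counterpart of Lépingle's inequality [10]. Theorem 4 combines the classical averaging argument for projections with a discrete variant of the examples of Demeter [11] and Karagulyan [12]. Its part on the law of [2] is the Rademacher–Menshov phenomenon [13]. Nested convex body chasing [14] uses a similar information pattern, but measures total path length, which has no dimension-free competitive ratio.

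To the best of our knowledge, the matching lower bound for all causal laws, the laws attaining the sharp constants, and the separation from all linear laws are new.

*Notation*

The norm $\|\cdot\|$ is Euclidean, and $s_+=\max\{s,0\}$. Maxima, minima and inequalities between vectors are element-wise.

**Definition 1.** A regressor $\bar\varphi$ is *finitely exciting* (FE) if $\int_0^T\bar\varphi\bar\varphi^{\mathrm T}d\tau$ is positive definite for some $T$. It is *persistently exciting* (PE) if, for some $T$, the smallest eigenvalue of $\int_t^{t+T}\bar\varphi\bar\varphi^{\mathrm T}d\tau$ is bounded away from zero uniformly in $t$. It is *semi-persistently exciting* (s-PE) with rank at least one if this holds for the largest eigenvalue.

**Definition 2.** A *transient index* assigns a number $\psi(x;\vartheta)\in[0,\infty)$ to each finite real sequence $x=(x_0,\dots,x_m)$ and each $\vartheta\in\mathbb R$, so that

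1. $\psi$ is convex in $x$;
2. $\psi(x_{j_0},\dots,x_{j_k};\vartheta)\le\psi(x;\vartheta)$ whenever $j_0\le\dots\le j_k$.

For a function $f$ on $[0,\infty)$, $\psi(f;\vartheta)$ is the supremum of $\psi(f(t_0),\dots,f(t_k);\vartheta)$ over all $t_0\le\dots\le t_k$.

We use the following indices, where $a>0$ and $q\ge1$:

$$
\begin{gathered}
P(x;\vartheta)=\max_j(x_j-\vartheta)^2,\qquad
W_a(x)=a\max_{j_0<\dots<j_k}\sum_{r=1}^k\bigl(|x_{j_r}-x_{j_{r-1}}|-a\bigr)_+,\\
W(x)=\sup_{a>0}W_a(x),\qquad
V_q(x)=\max_{j_0<\dots<j_k}\Bigl(\sum_{r=1}^k|x_{j_r}-x_{j_{r-1}}|^q\Bigr)^{2/q}.
\end{gathered}
$$

Thus $P$ is the squared peak error, $W_a/a$ is the variation left after ripples smaller than $a$ are discarded, and $V_q$ is the squared $q$-variation. Let $N_b(f)$ be the largest number of non-overlapping intervals over each of which $f$ changes by at least $b$. Then

$$
b^2N_b(f)\le4W_{b/2}(f).\tag{1.1}
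$$

**Definition 3.** The *martingale constant* $K(\psi)\in[0,\infty]$ is the infimum of the numbers $K$ such that

$$
\mathbb E\,\psi(0,M_1,\dots,M_m;M_m)\le K\,\mathbb E M_m^2
$$

for every real martingale $M_1,\dots,M_m$ on a finite probability space. The mean of $M_1$ is arbitrary.

## 2. Problem statement

Consider the regression

$$
z(t)=\bar\varphi^{\mathrm T}(t)\theta,\qquad t\ge0,\tag{2.1}
$$

with measured $z$, $\bar\varphi$ and an unknown constant $\theta\in\mathbb R^n$.

**Assumption 1.** The regressor is bounded, piecewise continuous and right-continuous.

A *law* is any deterministic rule that computes $\hat\theta(t)$ from the data on $[0,t]$. Its memory, gain and smoothness are unrestricted. Write $\tilde\theta=\hat\theta-\theta$ and $\tilde z=\bar\varphi^{\mathrm T}\tilde\theta$. We place the origin at the initial estimate, so that $\hat\theta(0)=0$ and $\|\theta\|$ is the initial error.

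### 2.1. Regularized DREM law

The extended regression $y=\varphi\theta$ is produced by the filter

$$
\dot\varphi=-l\varphi+\bar\varphi\bar\varphi^{\mathrm T},\qquad \dot y=-ly+\bar\varphi z,\qquad \varphi(0)=0,\quad y(0)=0,\quad l>0.
$$

Let $\Pi(t)$ be the orthogonal projection onto the range of $\varphi(t)$. When exactly the zero eigenvalues are replaced, the law of [2] reads

$$
\dot{\hat\theta}=-\gamma(t)\omega^2(t)\bigl(\hat\theta-\Pi(t)\theta\bigr),\tag{2.2}
$$

where $\omega$ is the product of the eigenvalues after replacement. The gain $\gamma\omega^2$ equals a constant $\gamma_0>0$, except that $\gamma$ may switch to a positive constant when all factors of $\omega$ coincide.

A law is *linear* if, for each fixed regressor, $\hat\theta(t)$ depends linearly on $z$. The gradient, least-squares and DREM laws are linear, and so are (2.2) and the law of [4].

### 2.2. Admissible laws

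A *test regressor* is piecewise constant, has unit norm, and is eventually periodic, with one period spanning the same subspace as all its values. Every test regressor is s-PE with rank at least one.

**Definition 4.** A law is *admissible* if $\hat\theta(t)$ converges and $\tilde z(t)\to0$ for every $\theta$ and every test regressor.

No rate of convergence is required. The law (2.2) is admissible: on a test regressor the largest eigenvalue of $\varphi(t)$ stays away from zero for $t\ge1$, so $\int\gamma\omega^2dt=\infty$.

For $n\ge2$, no admissible law has element-wise monotone errors. Indeed, take $\bar\varphi=(1,1)^{\mathrm T}/\sqrt2$ and $\theta_1+\theta_2=1$. One estimate, say $\hat\theta_1$, must become positive, although the same data arise from $\theta=(-1,2)^{\mathrm T}$.

The loss therefore has to be quantified. Let $K_n(\psi)$ be the infimum of the numbers $K$ for which some admissible law guarantees

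$$
\sum_{i=1}^n\psi(\hat\theta_i;\theta_i)\le K\|\theta\|^2\tag{2.3}
$$

for all $\theta$ and all regressors satisfying Assumption 1. The *peak gain* of a law is

$$
\rho=\sup_{\bar\varphi,\ \theta\ne0}\frac1{\|\theta\|}\Bigl(\sum_{i=1}^n\sup_{t\ge0}\tilde\theta_i^2(t)\Bigr)^{1/2}.
$$

Element-wise monotonicity would give $\rho=1$. Our goal is to find $\lim_nK_n(\psi)$ and laws that achieve it.

## 3. Main result

### 3.1. Selection laws

The parameters consistent with the data form the affine subspace

$$
A(t)=\{x:\varphi(t)x=y(t)\}=\theta+\ker\varphi(t).
$$

The kernel consists of the vectors orthogonal to $\bar\varphi(\tau)$ for all $\tau<t$. Hence $A(t)$ runs through a chain $\mathbb R^n=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_m$ with $m\le n$.

A *selection law* sets $x_0=0$, chooses $x_j\in A_j$ as a function of $A_1,\dots,A_j$, and applies

$$
\dot{\hat\theta}=-\gamma_0\bigl(\hat\theta-\Theta(t)\bigr),\qquad \Theta(t)=x_j\ \text{ while }A(t)=A_j.\tag{3.1}
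$$

Up to its gain, (2.2) is the selection law that takes the point of least norm.

**Proposition 1.** *Under Assumption 1, every selection law has the following properties.*

1. *Each $\hat\theta_i$ is monotone between switches.*
2. *After the last switch, $\hat\theta\to x_m$ and $\tilde z\to0$ exponentially with rate $\gamma_0$. In particular, the law is admissible. If $\bar\varphi\in\mathrm{FE}$, then $x_m=\theta$.*
3. *For every index, $\psi(\hat\theta_i;\theta_i)\le\psi(x_{0,i},\dots,x_{m,i};\theta_i)$.*

The proofs of this and the following statements are collected in the Appendix.

### 3.2. Exact limit for all admissible laws

**Theorem 1.** *For every transient index,*

$$
K_n(\psi)\le K(\psi)\quad\text{for all }n,\qquad \lim_{n\to\infty}K_n(\psi)=K(\psi).
$$

*More precisely:*

1. *if $K>K(\psi)$, then in every dimension some selection law guarantees (2.3);*
2. *if $K<K(\psi)$, then there is $n_0$ such that, for $n\ge n_0$, every admissible law violates (2.3) for some $\theta$ and some PE test regressor.*

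The lower bound thus holds even on PE regressors, where ordinary DREM is monotone and convergent. The reason is that an admissible law cannot wait for full excitation, since it does not know whether it will come.

### 3.3. Explicit law with sharp constants

Fix $\alpha\in[0,1]$ and $a>0$. Put $h_a(s)=s^2$ for $|s|\le a/2$, and $h_a(s)=a|s|-a^2/4$ otherwise. The law stores three vectors, initially $U_0=L_0=c_0=0$. At the $j$th switch it forms the penalty

$$
H_j(x)=\|x\|^2-\frac\alpha2\Bigl(\|(U_{j-1}-x)_+\|^2+\|(x-L_{j-1})_+\|^2\Bigr)-(1-\alpha)\sum_i h_a\bigl((x-c_{j-1})_i\bigr)
$$

and computes

$$
\begin{gathered}
x_j\in\arg\min_{x\in A_j}H_j(x),\qquad U_j=\max\{U_{j-1},x_j\},\qquad L_j=\min\{L_{j-1},x_j\},\\
c_{j,i}=\text{the point of }[x_{j,i}-a/2,\;x_{j,i}+a/2]\text{ nearest to }c_{j-1,i}.
\end{gathered}\tag{3.2}
$$

Ties are broken by least norm. The penalty is convex, coercive and piecewise quadratic, so the law solves at most $n$ convex programs.

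**Theorem 2.** *Under Assumption 1, the law (3.1), (3.2) ensures*

$$
\frac\alpha2\sum_i\sup_{t\ge0}\tilde\theta_i^2(t)+(1-\alpha)\sum_iW_a(\hat\theta_i)\le\|\theta\|^2.\tag{3.3}
$$

*Both endpoints $\alpha=1$ and $\alpha=0$ are asymptotically optimal among all admissible laws:*

$$
\lim_{n\to\infty}K_n(P)=2,\qquad\lim_{n\to\infty}K_n(W_a)=1.
$$

*Moreover, $K_n(P)\ge2m/(m+1)$ whenever $n\ge(m+1)!$.*

For $\alpha=1$ the peak gain is therefore at most $\sqrt2$, and no smaller dimension-free value is possible.

**Remark 1.** The proof of (3.3) uses only that the sets $A_j$ are closed, convex and nested, and contain $\theta$. The bound remains valid if they are the feasible sets for a known noise bound, updated at discrete instants.

### 3.4. Oscillations of all amplitudes

The law (3.2) is tuned to one amplitude $a$. This tuning can be removed at the cost of an absolute factor.

**Theorem 3.** *There is an absolute constant $C$ such that, in every dimension, one selection law ensures under Assumption 1 that*

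$$
\sum_i\Bigl(\sup_{t\ge0}\tilde\theta_i^2(t)+\sup_{b>0}b^2N_b(\hat\theta_i)\Bigr)\le C\|\theta\|^2
$$

*and, for all $q>2$,*

$$
\sum_iV_q(\hat\theta_i)\le C\,\zeta(q/2)^{2/q}\|\theta\|^2,
$$

*where $\zeta$ is the Riemann zeta function. For $1\le q\le2$, in contrast, $K_n(V_q)\to\infty$.*

**Remark 2.** This law comes from Theorem 1, whose proof is not constructive.

### 3.5. Limits of linear laws

**Theorem 4.** *There is an absolute constant $c>0$ such that every admissible linear law has $\rho\ge c\ln n$. For the law (2.2),*

$$
\frac{\ln n-1}{\pi}\le\rho\le1+\frac{\ln n+1}{\pi}.\tag{3.4}
$$

*The left inequality also holds for every admissible law, linear or not, that keeps $\hat\theta(t)$ in the span of the regressor values seen so far.*

Consequently, no regressor-dependent choice of linear filters, virtual eigenvalues or gains improves the order of the peak gain of (2.2). An admissible law with a dimension-free peak gain must be nonlinear in $z$. It must also move the estimate along the nullspace, about which the data say nothing.

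## 4. Mathematical modelling

Both examples below are evaluated in closed form.

### 4.1. Motion along the nullspace

Let $n=3$ and $\alpha=1$. Suppose the data first reveal $\theta_1+\theta_2=2$. Then (2.2) and (3.2) both select $(1,1,0)$.

Suppose the data next reveal $\theta_2+\theta_3=3$. The law (2.2) selects $(1/3,5/3,4/3)$. The law (3.2) selects $(0,2,1)$, because $\nabla H_2=(1,2,1)$ at that point is orthogonal to the nullspace direction $(1,-1,1)$. The two targets differ along this direction.

### 4.2. Large peaks of the regularized DREM law

Following the Hilbert-matrix construction of Menshov (see [13]), define $u_1,\dots,u_n\in\mathbb R^n$ by

$$
u_{k,i}=\frac1{n\sin\bigl(\pi(i-k+1/2)/n\bigr)}.
$$

These vectors have unit norm, since $\sum_{i=1}^n\csc^2(s+\pi i/n)=n^2\csc^2(ns)$. They are orthogonal, since $\csc s\,\csc s'=(\cot s-\cot s')/\sin(s'-s)$ and the sum $\sum_i\cot(\pi(i-k+1/2)/n)$ does not depend on $k$.

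Take $\theta=u_1+\dots+u_n$, so that $\|\theta\|^2=n$, and let $\Pi_j$ project onto $\operatorname{span}(u_1,\dots,u_j)$. The $i$th element of the $i$th projection error satisfies

$$
|(\theta-\Pi_i\theta)_i|=\sum_{r=1}^{n-i}\frac1{n\sin(\pi(r-1/2)/n)}\ge\frac1\pi\sum_{r=1}^{n-i}\frac1r\ge\frac{\ln(n-i+1)}\pi.
$$

The quadratic mean dominates the arithmetic mean, so

$$
\frac1{\|\theta\|}\Bigl(\sum_i(\theta-\Pi_i\theta)_i^2\Bigr)^{1/2}\ge\frac{\ln n!}{\pi n}>\frac{\ln n-1}\pi.\tag{4.1}
$$

The norm $\|\theta-\Pi_j\theta\|$ decreases at every switch. The large gain arises because different elements peak at different times.

## 5. Conclusion

In noise-free identification with many parameters, the best element-wise transients of admissible laws obey exactly the inequalities of a martingale, as measured by any index of Definition 2. The regularized DREM law has the best order of peak gain among linear laws. Replacing its least-norm target by (3.2) reduces this gain from $(\ln n)/\pi+O(1)$ to at most $\sqrt2$, and keeps exponential tracking.

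The following questions remain open:

- the exact value of $K_n(P)$ for fixed $n$;
- an explicit law with the properties of Theorem 3;
- sharp bounds for laws that must forget old data to follow time-varying parameters.

## Appendix

**Proof of Proposition 1.** The first statement is immediate from (3.1), as is the convergence to $x_m$. The vector $x_m-\theta$ is orthogonal to every value of the regressor, so $\tilde z=\bar\varphi^{\mathrm T}(\hat\theta-x_m)$. Under FE the final kernel is zero. This gives the second statement.

Put $\Theta(t)=0$ for $t<0$. Then

$$
\hat\theta(t)=\int_0^\infty\gamma_0e^{-\gamma_0s}\,\Theta(t-s)\,ds.
$$

Hence every ordered finite sample of $\hat\theta_i$ is a convex combination of subsequences, with repetitions, of $(x_{0,i},\dots,x_{m,i})$. Definition 2 gives the third statement. ∎

All lower bounds use the next lemma. Fix an orthonormal basis for each nonzero subspace of $\mathbb R^n$. Consider nonzero subspaces $R_1\subseteq\dots\subseteq R_m$ and integers $0=T_0<\dots<T_m$. The associated *staged regressor* cycles through the basis of $R_j$ on $[T_{j-1},T_j)$, holding each vector for unit time, and continues the last cycle forever. It is a test regressor. Put $t_j=T_j-1$, and let $\Pi_j$ be the orthogonal projection onto $R_j$.

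**Lemma 1.** *Let an admissible law, a number $\eta>0$ and finitely many pairs $(\theta,(R_1,\dots,R_m))$ be given. There are common times $T_j$ such that $\|\Pi_j\tilde\theta(t_j)\|\le\eta$ for all $j$ and all pairs.*

*Proof.* Suppose $T_1,\dots,T_{j-1}$ have been chosen, and continue the $j$th cycle forever. By admissibility, $\tilde\theta$ tends to a vector orthogonal to every basis vector of $R_j$. As there are finitely many pairs, one sufficiently large $T_j$ serves them all. By causality, changing the regressor from $T_j$ onward does not affect $\hat\theta(t_j)$. ∎

**Proof of Theorem 1.**

**1.** Put $\varepsilon=(K-K(\psi))/4$ and $\psi'=\psi+\varepsilon\max_jx_j^2$. By Doob's inequality $\mathbb E\max_jM_j^2\le4\,\mathbb EM_m^2$, the index $\psi'$ satisfies the inequality of Definition 3 with constant $K$.

A *history* is a chain $h=(A_1\supsetneq\dots\supsetneq A_m)$ of proper affine subspaces, with $1\le m\le n$. Write $A(h)=A_m$, and let $h|j$ be its prefix of length $j$. A selection rule is a family $x=(x_h)$ with $x_h\in A(h)$. For a *scenario* $s=(h,\theta)$ with $\theta\in A(h)$, set

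$$
G_s(x)=\sum_i\psi'(0,x_{h|1,i},\dots,x_{h|m,i};\theta_i)-K\|\theta\|^2.
$$

This is a finite convex function of finitely many variables, hence continuous. We seek $x$ with $G_s(x)\le0$ for all $s$.

First take a finite set $\Sigma$ of scenarios. For each prefix $h$ occurring in $\Sigma$, let $C_h\subseteq A(h)$ be the convex hull of the parameters of the scenarios that start with $h$. Given a strictly positive probability vector $p$ on $\Sigma$, choose

$$
x_h=\mathbb E_p[\theta\mid\text{the history starts with }h]\in C_h.
$$

For $j\le n$, let $\mathcal F_j$ be generated by the first $j$ members of the history, or by all its members if it is shorter. Let $\mathcal F_{n+1}$ contain all events. Then $M_j=\mathbb E_p[\theta\mid\mathcal F_j]$ is a vector martingale with $M_{n+1}=\theta$. In each scenario the selected points are its initial terms. Applying the martingale inequality to each coordinate gives $\sum_sp_sG_s(x)\le0$.

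The minimum of $\sum_sp_sG_s$ over the compact convex set $\prod_hC_h$ is continuous in $p$. It is therefore non-positive for every probability vector. By the minimax theorem, some $x\in\prod_hC_h$ satisfies $G_s(x)\le0$ for all $s\in\Sigma$.

To pass to all scenarios, let $\theta_h$ be the least-norm point of $A(h)$, and define

$$
X_h=\{v\in A(h):\varepsilon\|v\|^2\le K\|\theta_h\|^2\}.
$$

This set is compact and contains $\theta_h$. The inequality $G_{(h,\theta_h)}(x)\le0$ implies $x_h\in X_h$. Add the scenarios $(h,\theta_h)$ for all prefixes occurring in $\Sigma$, apply the preceding argument, and put $x_h=\theta_h$ for the remaining histories. This shows that the closed sets $\{G_s\le0\}$ in $\prod_hX_h$ have the finite intersection property. By Tychonoff's theorem they have a common point.

Proposition 1 now gives (2.3) for every nonzero regressor. For the zero regressor, $\hat\theta\equiv0$, and (2.3) follows from Definition 3 with a constant martingale.

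**2.** Choose a martingale, with filtration $\mathcal F_1,\dots,\mathcal F_m$, such that

$$
\mathbb E\,\psi(0,M_1,\dots,M_m;M_m)>K\,\mathbb EM_m^2.\tag{A.1}
$$

Discard null points and perturb the probabilities to positive rationals. Keep $M_m$ and the filtration, and recompute $M_j=\mathbb E[M_m\mid\mathcal F_j]$. Since $\psi$ is continuous in the sequence, (A.1) survives a small perturbation. After splitting points, we may assume that the space is $\{1,\dots,n_0\}$ with the uniform measure.

Let $n\ge n_0$. For a permutation $\sigma$ of $\{1,\dots,n_0\}$, put $\theta^\sigma_{\sigma(k)}=M_m(k)$, and set the other $n-n_0$ elements to zero. Let $R_j^\sigma$ be spanned by the indicator vectors of the sets $\sigma(B)$, where $B$ runs over the atoms of $\mathcal F_j$. Append $R^\sigma_{m+1}=\mathbb R^n$, which makes the staged regressor PE. Apply Lemma 1 to these $n_0!$ pairs, and write $x_j^\sigma=\hat\theta(t_j)$.

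The vector $\Pi_j\theta^\sigma$ equals $M_j(B)$ on $\sigma(B)$. This has two consequences. First, the data up to $t_j$, and hence $x_j^\sigma$, depend on $\sigma$ only through the labelled family $(\sigma(B))_B$ of images of the atoms of $\mathcal F_j$. Second, the mean of $x_j^\sigma$ over $\sigma(B)$ is within $\eta$ of $M_j(B)$.

Now draw $\sigma$ uniformly. Conditionally on that labelled family, $\sigma(k)$ is uniform on $\sigma(B)$, where $B$ is the atom containing $k$. Therefore

$$
\bigl|\mathbb E_\sigma x^\sigma_{j,\sigma(k)}-M_j(k)\bigr|\le\eta.
$$

By Jensen's inequality and $\psi\ge0$,

$$
\mathbb E_\sigma\sum_i\psi(\hat\theta_i;\theta_i^\sigma)\ge\sum_{k=1}^{n_0}\psi\bigl(0,\mathbb E_\sigma x^\sigma_{1,\sigma(k)},\dots,\mathbb E_\sigma x^\sigma_{m,\sigma(k)};M_m(k)\bigr).
$$

For small $\eta$, (A.1) shows that the right side exceeds $Kn_0\mathbb EM_m^2$. This number equals $K\|\theta^\sigma\|^2$ for every $\sigma$, so some $\sigma$ violates (2.3). ∎

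**Proof of Theorem 2.**

**1.** For $w=(U,L,c)$, define

$$
\ell_w(x)=\|x\|^2-\frac\alpha2\bigl(\|U-x\|^2+\|L-x\|^2\bigr)-(1-\alpha)\|c-x\|^2.
$$

The quadratic terms in $x$ cancel, so $\ell_w$ is affine. Element-wise maximization gives

$$
H_j(x)=\max_{U\ge U_{j-1},\;L\le L_{j-1},\;c}\bigl\{\ell_w(x)-(1-\alpha)a\|c-c_{j-1}\|_1\bigr\}.\tag{A.2}
$$

At $x=x_j$ the maximum is attained at $w_j=(U_j,L_j,c_j)$. By (A.2), $H_j$ is convex. By its definition, it is continuously differentiable and at least $\|x\|^2/2-O(1+\|x\|)$. Thus $x_j$ exists.

Differentiation gives

$$
\nabla H_j(x_j)=\alpha(U_j+L_j)+2(1-\alpha)c_j=\nabla\ell_{w_j}.
$$

The optimality of $x_j$ therefore implies

$$
\ell_{w_j}(x)\ge\ell_{w_j}(x_j)\qquad\text{for all }x\in A_j.\tag{A.3}
$$

This also holds for $j=0$, since $\ell_{w_0}\equiv0$. Taking $w=w_{j-1}$ in (A.2), and using (A.3) with $x_j\in A_{j-1}$, we obtain

$$
\ell_{w_j}(x_j)-(1-\alpha)a\|c_j-c_{j-1}\|_1\ge\ell_{w_{j-1}}(x_j)\ge\ell_{w_{j-1}}(x_{j-1}).
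$$

Sum over $j$ and apply (A.3) to $\theta\in A_m$. After dropping the term $(1-\alpha)\|c_m-\theta\|^2$, this yields

$$
\frac\alpha2\bigl(\|U_m-\theta\|^2+\|L_m-\theta\|^2\bigr)+(1-\alpha)a\sum_j\|c_j-c_{j-1}\|_1\le\|\theta\|^2.
$$

Since $L_m\le x_j\le U_m$ and $|x_{j,i}-c_{j,i}|\le a/2$,

$$
\max_j(x_{j,i}-\theta_i)^2\le(U_{m,i}-\theta_i)^2+(L_{m,i}-\theta_i)^2,
$$

$$
W_a(x_{0,i},\dots,x_{m,i})\le a\sum_j|c_{j,i}-c_{j-1,i}|.
$$

Proposition 1 now gives (3.3). In particular, $K_n(P)\le2$ and $K_n(W_a)\le1$.

**2.** For the lower bound on $K_n(P)$, construct a martingale with $M_0=0$ such that the convex hull of $M_0,\dots,M_k$ has length $k$ and has $M_k$ as an endpoint. At the next step, move outward by $1$ with probability $(k+1)/(k+2)$. Otherwise, move by $k+1$ in the opposite direction. The first step is $\pm1$ with equal probabilities.

Each such step preserves the stated property and has mean zero and variance $k+1$. After $m$ steps, $P=m^2$ on every path, while $\mathbb EM_m^2=m(m+1)/2$. All path probabilities are multiples of $1/(m+1)!$. Part 2 of the proof of Theorem 1 therefore applies with $n_0=(m+1)!$ and gives $K_n(P)\ge2m/(m+1)$.

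**3.** For $W_a$, fix $\delta>0$ and start at zero with direction $+1$. With probability $a/(a+\delta)$, move by $\delta$ in the current direction. Otherwise, reverse the direction and move by $a$. Each step has mean zero and variance $a\delta$, so $\mathbb EM_m^2=ma\delta$.

Every monotone run, except possibly the first, starts with a step of size $a$. Using the runs as the partition, we see that $W_a/a$ is at least $\delta$ times the number of non-reversing steps, minus $a$. Hence

$$
\frac{\mathbb EW_a}{\mathbb EM_m^2}\ge\frac a{a+\delta}-\frac a{m\delta}.
$$

Letting $m\to\infty$ and then $\delta\to0$ gives $K(W_a)\ge1$. Theorem 1 completes the proof. ∎

**Proof of Theorem 3.**

**1.** We first show that $K(W)<\infty$. We use Davis's inequality [15]: for an absolute constant $C_D$, every martingale with $Z_0=0$ satisfies

$$
\mathbb E|Z_m|\le C_D\,\mathbb E\Bigl(\sum_j(Z_j-Z_{j-1})^2\Bigr)^{1/2}.
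$$

Given a martingale $M_1,\dots,M_m$, put $M_0=0$, $\Delta_j=M_j-M_{j-1}$, $M^*=\max_j|M_j|$ and $S^2=\sum_j\Delta_j^2$. Then $\mathbb ES^2=\mathbb EM_m^2$ and $\mathbb E(M^*)^2\le4\,\mathbb EM_m^2$.

For $\lambda\in\{2^k:k\in\mathbb Z\}$, let $\tau_0=0$, and let $\tau_{r+1}$ be the first $j>\tau_r$ with $|M_j-M_{\tau_r}|\ge\lambda$, or $\infty$ if there is none. Put $Y_j=M_{\tau_r}$ for $\tau_r\le j<\tau_{r+1}$. Let $Q_\lambda$ be the sum of the squared jumps of $Y$.

We have $|M_j-Y_j|<\lambda$, and every jump of $Y$ has size at least $\lambda$. Thus, for $2\lambda\le a\le4\lambda$,

$$
W_a(M)\le4\lambda\sum_j|Y_j-Y_{j-1}|\le4Q_\lambda.
$$

The first jump has size at most $M^*$. Expand the squares of the later jumps, and add the square of the last incomplete increment. This gives

$$
Q_\lambda\le(M^*)^2+S^2+2Z^\lambda,\qquad Z^\lambda=\sum_{j=2}^m\mathbf 1_{\{\tau_1<j\}}(M_{j-1}-Y_{j-1})\Delta_j.
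$$

The multipliers of $\Delta_j$ are predictable and bounded by $\lambda$, and they all vanish when $M^*<\lambda$. By Davis's inequality,

$$
\mathbb E|Z^\lambda|\le C_D\,\mathbb E\bigl[\lambda S\,\mathbf 1_{\{\lambda\le M^*\}}\bigr].
$$

The dyadic numbers not exceeding $M^*$ sum to at most $2M^*$. Therefore

$$
\sum_\lambda\mathbb E|Z^\lambda|\le2C_D\,\mathbb E[M^*S]\le4C_D\,\mathbb EM_m^2.
$$

It follows that $K(W)\le20+32C_D$.

**2.** Apply Theorem 1 to the index $P+4W$. By (1.1), this gives the first inequality of the theorem.

For any partition, let $\delta_1\ge\delta_2\ge\dots$ be the absolute increments in decreasing order. By (1.1), $r\delta_r^2\le4W$. Hence $V_q\le4\,\zeta(q/2)^{2/q}W$ for $q>2$, which gives the second inequality.

**3.** Let $M$ be the simple symmetric random walk. By the Donsker and Skorokhod theorems, copies of the paths $m^{-1/2}M_{\lfloor mt\rfloor}$, $0\le t\le1$, converge uniformly almost surely to a Brownian motion. The supremum of the sums of squared Brownian increments over all partitions of $[0,1]$ is almost surely infinite [16].

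The functional $V_2$ is lower semicontinuous under pointwise convergence. Fatou's lemma therefore gives $\mathbb EV_2(M_0,\dots,M_m)/m\to\infty$, so $K(V_2)=\infty$. For $1\le q\le2$ we have $V_q\ge V_2$, and Theorem 1 applies. ∎

**Proof of Theorem 4.**

**1. Reduction of a linear law to projections.** Every law has $\rho\ge1$, so it suffices to consider large $n$ and finite $\rho$. Put $N=\lfloor\sqrt{n/2}\rfloor$. Identify the first $2N^2$ coordinates with the real and imaginary parts of a function on $\mathbb Z_N^2$. We take $\theta$ in this space and ignore the other elements of the estimate.

Write $e(s)=\exp(2\pi\mathrm i s/N)$ and $\chi_{k,\nu}(u,v)=e(ku+\nu v)$. Let $s_1<\dots<s_m$ be the ratios $\nu/k$ with $1\le\nu\le k<N$. Let $R_j$ be the complex span of those $\chi_{k,\nu}$ in this range for which $\nu/k\le s_j$.

Apply Lemma 1 to this chain, with $\theta$ running over a real orthonormal basis and with tolerance $\eta/\sqrt n$. By linearity, $\hat\theta(t_j)=Q_j\theta$ for real-linear maps $Q_j$. The data up to $t_j$ depend only on $\Pi_j\theta$. Hence

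$$
Q_j=Q_j\Pi_j,\qquad\|\Pi_jQ_j-\Pi_j\|\le\eta,\qquad\sum_{g\in\mathbb Z_N^2}\max_j|(\theta-Q_j\theta)(g)|^2\le\rho^2\|\theta\|^2.\tag{A.4}
$$

The last inequality holds for all $\theta$, because the squared peak of a complex coordinate is at most the sum of the squared peaks of its real and imaginary parts.

Let $\Gamma$ be the finite group generated by translations and by multiplication by $\mathrm i$. It commutes with every $\Pi_j$, and it only permutes the moduli of the coordinates. By convexity, the averages

$$
\bar Q_j=\frac1{|\Gamma|}\sum_{T\in\Gamma}T^{-1}Q_jT
$$

also satisfy (A.4). Each $\bar Q_j$ is complex-linear and translation-invariant, hence diagonal in the characters. Thus $\bar Q_j=\bar Q_j\Pi_j=\Pi_j\bar Q_j$, and so $\|\bar Q_j-\Pi_j\|\le\eta$. Letting $\eta\to0$ gives

$$
\sum_{g\in\mathbb Z_N^2}\max_j|(\theta-\Pi_j\theta)(g)|^2\le\rho^2\|\theta\|^2.\tag{A.5}
$$

**2. A parameter with large peaks.** Take

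$$
\theta=\sum_{k=1}^{N-1}\frac1k\sum_{\nu=1}^k\chi_{k,\nu},\qquad\|\theta\|^2=N^2\sum_{k=1}^{N-1}\frac1k\le N^2(1+\ln N).
$$

For integers $\sqrt N\le w<v\le N/8$, consider the point $g=(w-v,v)$. The number $s=(v-w)/v$ equals some $s_j$. Put $d=(\theta-\Pi_j\theta)(g)$. Summing the geometric progression over $\lfloor sk\rfloor<\nu\le k$ gives

$$
(1-e(-v))\,d=\sum_{k=1}^{N-1}\frac{e(kw)}k-\sum_{k=1}^{N-1}\frac{e(-\{sk\}v)}k,
$$

where $\{\cdot\}$ denotes the fractional part.

Since $v\le N/8$, the real part of the second sum is at least $(\ln N)/\sqrt2$. In the first sum, the terms with $k\le N/w$ contribute at most $1+\ln(N/w)$ in modulus. By Abel summation, the remaining terms contribute at most $(w/N)/\sin(\pi w/N)\le1/2$. The first sum thus has modulus at most $(\ln N)/2+3/2$.

Finally, $|1-e(-v)|\le2\pi v/N$ and $1/\sqrt2-1/2>1/5$. For large $N$ we obtain

$$
|d|\ge\frac{N\ln N}{10\pi v}.
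$$

Each $v\in[3\sqrt N,N/8]$ admits at least $v/2$ values of $w$, and all the resulting points $g$ are distinct. The left side of (A.5) is therefore at least

$$
\frac{N^2\ln^2N}{200\pi^2}\sum_{3\sqrt N\le v\le N/8}\frac1v\ge c'N^2\ln^3N
$$

for an absolute $c'>0$. Dividing by $\|\theta\|^2$ proves $\rho\ge c\ln n$.

**3. The bounds (3.4).** Suppose an admissible law keeps its estimate in the span of the past regressor values, as (2.2) does. Apply Lemma 1 to the parameter and the chain of Section 4.2. Then $\hat\theta(t_j)\in R_j$, so $\|\hat\theta(t_j)-\Pi_j\theta\|\le\eta$. Letting $\eta\to0$ in (4.1) proves the left inequality.

For the right inequality, take any regressor, and let $\Pi_0=0,\Pi_1,\dots,\Pi_m$ be the successive values of $\Pi(t)$. Under (2.2), the estimate stays in the convex hull of the vectors $\Pi_j\theta$. In reverse order, the nonzero errors $\theta-\Pi_j\theta$ are partial sums of orthogonal vectors $d_1,\dots,d_n$, some possibly zero, with $\sum_kd_k=\theta$.

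We use the standard square-root factorization of the summation operator. The numbers $b_k=4^{-k}\binom{2k}k$ are the Taylor coefficients of $(1-s)^{-1/2}$, and $b_k^2\le1/(\pi k)$ for $k\ge1$. Thus

$$
\sum_{k=0}^jb_kb_{j-k}=1,\qquad B:=\sum_{k=0}^{n-1}b_k^2\le1+\frac{1+\ln n}\pi.
$$

With $g_k=\sum_{r\le k}b_{k-r}d_r$, we have $d_1+\dots+d_j=\sum_{k\le j}b_{j-k}g_k$. The Cauchy–Schwarz inequality and orthogonality give

$$
\sum_i\max_j(d_1+\dots+d_j)_i^2\le B\sum_k\|g_k\|^2\le B^2\|\theta\|^2.
$$

Hence $\rho\le B$. ∎
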